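\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\yd}{y_\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}

\title{\bf Exact trajectory tracking using time-periodic static state feedback to compensate unmatched uncertainties with known bounds and uniform relative degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether feedback of the current state can compensate unmatched uncertainties exactly, without output derivatives and without controller dynamics.
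For flat single-input systems of order at least three, time-invariant feedback cannot: every stabilising law, even a discontinuous one, admits an equilibrium with an output offset for some arbitrarily small unmatched uncertainty.
Periodic dependence on time removes this obstruction at every relative degree.
We consider single-input single-output systems with known input field, which are flat or have bounded-input bounded-state internal dynamics.
The uncertainty preserves the relative degree and the control direction, and the uncertainty and the reference obey known bounds.
We construct a locally bounded, time-periodic static feedback, smooth wherever the tracking error is nonzero, which achieves exact tracking globally and in finite time.
Under small noise and fast sampling, its accuracy has the optimal order for bounded initial states.
The construction is an existence proof and uses very fast switching.
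\end{abstract}

\section{Introduction}
Sliding mode control \cite{Dra} and Lyapunov redesign \cite{Gut} compensate matched uncertainties exactly by static state feedback.
For unmatched uncertainties, the state no longer determines the time-derivatives of the output, and exact designs supply these derivatives separately.
Following \cite{WPR}, Tietze, Wulff and Reger \cite{TWR} achieve asymptotic tracking for flat systems by a Lyapunov redesign that assumes the derivatives to be measured.
Their motivation is the common view that state feedback cannot compensate such uncertainties.
They support it by proving that the linearising change of coordinates never turns an unmatched uncertainty into a matched one.
This leaves open what other state feedbacks can do.

Several techniques avoid measuring the derivatives.
Sliding-mode differentiators reconstruct them in finite time \cite{Lev03}, \cite{Lev05}, which yields exact compensation of unmatched perturbations \cite{EF}, \cite{Dav}; see \cite{OEF} for global differentiation with dynamic gains.
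The order of these controllers grows with the relative degree.
Finite differences require stored output values; a recent design of this kind for linear systems is \cite{ZF}.
Memoryless high-gain and prescribed-performance laws steer the error of triangular systems into a small residual set \cite{BR}, \cite{Mes}.
Closest to our question are the relay algorithms of Kochetkov and Utkin \cite{KU}, whose basic case rejects an unmatched perturbation of a second-order system asymptotically by static feedback.
Limitations of static feedback for uncertain discrete-time systems are shown in \cite{SHW}.
We know of no earlier static feedback that compensates unmatched uncertainties in finite time, with bounded control, at arbitrary relative degree.

This study settles the question for the uncertainties of \cite{TWR}, given in addition known bounds on their magnitude and on the reference.
The common view is correct for time-invariant feedback of flat systems of order at least three, and this threshold is sharp (Theorem~\ref{thm:no}).
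It is false for time-periodic feedback.
Under the assumptions of Section~\ref{sec:problem}, one static law $u=k(t,x,y-\yd)$ achieves $y\equiv\yd$ after a finite time, from every initial state and with bounded state and control (Theorem~\ref{thm:main}).
It needs no triangular structure and no derivative of $y$ or $\yd$.
For bounded initial states, small noise and fast sampling, it has the same order of accuracy as the differentiator-based controllers of \cite{Lev03} (Theorem~\ref{thm:noise}).
The method also enforces sliding modes of any order by time-varying output feedback with a single, possibly unbounded, controller state (Corollary~\ref{cor:one}).

The idea is to store information in the fine position of one plant coordinate of relative degree one.
A periodic family of sliding surfaces protects this information against the uncertainty.
Passing information through the plant goes back to \cite{Wit}, and moving a state by switched periodic force fields is familiar from ratchets \cite{Rei}.
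The contrast between our two main theorems parallels Brockett's obstruction \cite{Bro} and its removal by periodic feedback \cite{Cor}.
We also use Korobov's controllability function \cite{Kor} and committees of linear threshold functions \cite{AK}, and we include proofs of the versions needed.

Section~\ref{sec:problem} states the problem.
Section~\ref{sec:no} proves the obstruction for time-invariant feedback.
In Section~\ref{sec:relay} we replace the derivative-dependent relay of the Lyapunov redesign by a static one.
Section~\ref{sec:main} contains the global design and the main results.
Section~\ref{sec:example} gives two examples, and Section~\ref{sec:conclusion} concludes.

\section{Problem definition}\label{sec:problem}
Consider the system
\begin{align}\label{eq:sys}
\dot x=f(x)+g(x)\,u+\Delta(t,x),\qquad y=h(x),
\end{align}
with $x(t)\in\R^n$ and $u(t),y(t)\in\R$.
The maps $f,g,h$ are smooth and known, and $\Delta$ is smooth and unknown.
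The nominal system has relative degree $r\le n$, i.e.\ $\Lie_g\Lie_f^ih=0$ for $i\le r-2$, and $b:=\Lie_g\Lie_f^{r-1}h$ vanishes nowhere.
Let $h_0=h$ and $h_{i+1}=\partial_th_i+\Lie_{f+\Delta}h_i$.
In the notation of \cite{TWR}, define
\begin{align*}
\Delta_1=h_r-\Lie_f^rh,\qquad \Delta_3=b^{-1}\Lie_gh_{r-1}-1 .
\end{align*}
We make the following assumptions.
\begin{itemize}
\item[(A1)] The uncertainty preserves the relative degree: $\Lie_gh_i=0$ for $i\le r-2$.
Hence $y^{(i)}=h_i(t,x)$ for $i<r$.
\item[(A2)] There are known continuous functions $\delta_0,\delta_1,\delta_3$ such that, for all $(t,x)$,
\[|\Delta|\le\delta_0(x),\qquad|\Delta_1|\le\delta_1(x),\qquad|\Delta_3|\le\delta_3(x)<1 .\]
\item[(A3)] For every $c$ there is an $R$ such that $|x|\le R$ along every solution on an interval $[t_0,t_1]$ with $|x(t_0)|\le c$ and $|y^{(i)}|\le c$ on $[t_0,t_1]$ for $i<r$.
The number $R$ may depend on $\Delta$ and need not be known.
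\item[(A4)] The reference $\yd$ is $C^r$, and $|\yd^{(i)}|\le Y$ for $i\le r$ with known $Y>0$.
\end{itemize}
In \cite{TWR}, $r=n$, $\Delta$ is time-invariant and $(h_0,\dots,h_{n-1})$ is a global diffeomorphism, which implies (A3).
Our additional requirements are the knowledge of $\delta_0$ and $Y$ and the continuity of the bounds.

Write $e=y-\yd$ and $\xi=[e,\dot e,\dots,e^{(r-1)}]^\top$, so that $\dot\xi=A\xi+Be^{(r)}$ with $(A,B)$ in Brunovsk\'y form.
We seek a locally bounded static feedback $u=k(t,x,e)$ that drives $\xi$ to zero.
A solution of the closed loop is an absolutely continuous solution of \eqref{eq:sys} such that, for almost all $t$, $u(t)$ lies in the closed convex hull of the values of $k$ on every neighbourhood of $(t,x(t),e(t))$.
These Krasovskii solutions exist locally, can be continued while they are bounded, and include all Filippov solutions \cite{Fil}.
Our positive results hold for all of them, and our negative result for state feedback needs only Filippov solutions.

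\section{Unmatched uncertainties under time-invariant feedback}\label{sec:no}
In this section let $r=n$, $f(0)=0$, $h(0)=0$ and $\yd=0$.
Let $\tau=[h,\Lie_fh,\dots,\Lie_f^{n-1}h]^\top$ be a global diffeomorphism.
For a constant $d\in\R^n$ with $d_n=0$, consider the uncertainty $\Delta^d=(\partial\tau/\partial x)^{-1}d$.
In the coordinates $\chi=\tau(x)$ the system is
\begin{align}\label{eq:chain}
\dot\chi=A\chi+B\omega+d,\qquad y=\chi_1,\qquad\omega=\Lie_f^nh+b\,u .
\end{align}
Assumptions (A1)--(A3) hold with $\delta_1=\delta_3=0$ and $\delta_0=|d|\,\|(\partial\tau/\partial x)^{-1}\|$.

\begin{thm}\label{thm:no}
In this setting let $n\ge3$.
Let $u=k(x)$ be measurable and locally bounded, and let the origin be locally asymptotically stable for the Filippov solutions of the closed loop with $\Delta=0$.
Then there are arbitrarily small $d$ and $\bar x$, with $d_n=0$ and $h(\bar x)\ne0$, such that $x\equiv\bar x$ is a Filippov solution of the closed loop with $\Delta=\Delta^d$.
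\end{thm}
\begin{proof}
The Filippov solutions are those of \eqref{eq:chain} with $\omega\in F(\chi)$, where $F(\chi)$ is a compact interval that is upper semicontinuous in $\chi$ and independent of $d$.
If $0\in F(\bar\chi)$, then $\bar\chi$ is an equilibrium for $d=-A\bar\chi$.
Suppose the claim is false.
Then there is an open cube around the origin in which $0\notin F(\chi)$ whenever $\chi_1\ne0$.
From now on let $d=0$.

i) Sign of the feedback:
By semicontinuity and connectedness, $F$ has a constant sign on each of the half-cubes $\chi_1>0$ and $\chi_1<0$.
If it were positive on the first, a solution starting with small positive components would stay in the cube and have increasing components, so it would not converge.
The same argument applies to the second half.
Thus $y\,y^{(n)}<0$ almost everywhere on $\{y\ne0\}$, along all solutions starting near the origin.

ii) One half-oscillation:
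Consider such a solution, which converges to zero.
Suppose that at some time, taken as $t=0$, we have $y=0$, $\dot y>0$ and $y^{(i)}\ge0$ for $2\le i<n$.
Then $y$ has a next zero $T>0$.
Otherwise $y^{(n-1)}$ would decrease to its limit zero and so be nonnegative, and $n\ge3$ would give $\dot y\ge\dot y(0)$ for all $t\geq0$.
On $[0,T]$, Taylor's formula gives $y=\pi-R$, where the polynomial $\pi$ has nonnegative coefficients and degree less than $n$, and
\[R(t)=\int_0^t\frac{(t-s)^{n-1}}{(n-1)!}\,|y^{(n)}(s)|\,ds .\]
For $i\le n-2$ we have
\[T\pi^{(i+1)}(T)\le(n-1-i)\,\pi^{(i)}(T),\qquad TR^{(i+1)}(T)\ge(n-1-i)\,R^{(i)}(T).\]
Hence $Ty^{(i+1)}(T)\le(n-1-i)\,y^{(i)}(T)$, and $y(T)=0$ implies $y^{(i)}(T)\le0$ for all $i<n$.
For $i=0$, the linear term of $\pi$ leaves a slack of $(n-2)\,\dot y(0)\,T$.
Therefore
\[\dot y(T)\le-(n-2)\,\dot y(0)\le-\dot y(0).\]

iii) Contradiction:
Start at $\chi=[0,c,0,\dots,0]^\top$ with small $c>0$, and apply ii) alternately to $y$ and $-y$.
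We obtain increasing times $t_j$ with $(-1)^j\dot y(t_j)\ge c$.
They cannot accumulate because $\dot y$ is continuous, and they cannot tend to infinity because $\dot y\to0$.
\end{proof}

The threshold $n\ge3$ is sharp.
For $n=2$, the law $\omega=-\chi_2-\sgn\chi_1$, of the kind used in \cite{KU}, gives $\ddot y=-\dot y+d_1-\sgn y$.
The function $\dot y^2/2+|y|-d_1y$ has derivative $-\dot y^2$, and the invariance principle yields $y\to0$ for all $|d_1|<1$.

A continuous static feedback cannot give finite-time tracking either, even if it depends on time.
If we allow a matched constant $d=Bd_n$ in \eqref{eq:chain}, then $y\equiv0$ requires $\omega(t,0)=-d_n$, which can hold for only one value of $d_n$.
Our design will therefore be time-varying and discontinuous, with all discontinuities on $e=0$.

\section{Lyapunov redesign without time-derivatives}\label{sec:relay}
This section concerns signals only and does not refer to \eqref{eq:sys}.
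The signal $e$ has an absolutely continuous vector $\xi=[e,\dots,e^{(r-1)}]^\top$.
Inequalities involving derivatives hold almost everywhere, and $|J|$ is the Lebesgue measure of $J$.

Let $|e^{(r)}|\le M$ on an interval of length $l\le1$, and let the polynomial $\pi$ of degree less than $r$ interpolate $e$ at $r$ distinct points of it.
By Rolle's theorem each $(e-\pi)^{(i)}$, $i<r$, has a zero.
Thus on this interval
\begin{align}\label{eq:interp}
|e^{(i)}-\pi^{(i)}|\le Ml,\qquad i<r .
\end{align}

\subsection{The ideal relay}
Let $H=\mathrm{diag}(r,\dots,1)$ and $a^H=\mathrm{diag}(a^r,\dots,a)$ for $a>0$.
The following Lyapunov function is a controllability function in the sense of \cite{Kor}; see also \cite{PEP}.

\begin{lem}\label{lem:V}
There are a continuous, positive definite and radially unbounded function $V$ on $\R^r$, smooth off the origin, a continuous function $W$ on $\R^r\setminus\{0\}$, and constants $c_0,\bar w\ge1$ such that
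\[V(a^H\xi)=aV(\xi),\quad W(a^H\xi)=W(\xi),\quad|W|\le\bar w,\quad|e^{(i)}|\le c_0V^{r-i}\ \ (i<r),\]
and, wherever $\xi\ne0$,
\begin{align}\label{eq:Vdot}
\dot V\le-1+\bar w\,|W|+W e^{(r)} .
\end{align}
\end{lem}
\begin{proof}
Let $\Pi(s)=\exp(-As)BB^\top\exp(-A^\top s)$.
The matrices $G=\int_0^1\Pi\,ds$ and $X=\int_0^1(1-s)\Pi\,ds$ are positive definite.
We have $A\Pi+\Pi A^\top=-\Pi'$ and $H\Pi+\Pi H=2\Pi+s\Pi'$.
Integration by parts gives
\[AX+XA^\top=BB^\top-G,\qquad HX+XH=G .\]
By the second identity, for $\xi\ne0$ the function $a\mapsto(a^{-H}\xi)^\top X^{-1}a^{-H}\xi$ decreases from $\infty$ to $0$ with negative derivative.
Let $V(\xi)$ be the point at which it equals one, and let $V(0)=0$.
Put $\zeta=V^{-H}\xi$, $w=X^{-1}\zeta$ and $W=2B^\top w/(w^\top Gw)$.
Then $V\dot\zeta=A\zeta+Be^{(r)}-\dot VH\zeta$ and $w^\top\dot\zeta=0$, so that
\[\dot V=-1+W\big(e^{(r)}+\tfrac12B^\top w\big).\]
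Homogeneity is clear from the definition, and the bounds follow because $\zeta$ ranges over an ellipsoid.
\end{proof}

A Lyapunov redesign as in \cite{TWR} would apply a multiple of the ideal relay $v=-\sgn W(\xi)$, which requires $\xi$.
We measure how far another signal $v$ falls short of it by the \emph{loss}
\[\Lambda_\eps=W(\xi)\,v+(1-4\eps)\,|W(\xi)|,\qquad0<\eps\le\tfrac14 .\]
We will keep the integral of the loss small using only $t$, $e$ and a perturbed integral $z$ of $v$.
Call $(e,z,v)$ an \emph{$(\eps,M)$-triple} if $z$ is absolutely continuous, $v$ is measurable, and
\[|e^{(r)}|\le M,\qquad|\dot z-v|\le\eps,\qquad|v|\le1 .\]
Then $|\Lambda_\eps|\le2\bar w$.
For $\kappa:\R^3\to\{-1,0,1\}$, the triple \emph{follows $\kappa$ with tolerance $(\eta,\eta')$} if, for almost all $t$,
\[v(t)\in\co\big\{\kappa(t',e',z'):\ |t'-t|\le\eta,\ |z'-z(t)|\le\eta,\ |e'-e(t)|\le\eta'\big\}.\]
No relation between $e$ and $v$ is assumed, so the following estimates remain valid in closed loop.

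\subsection{A static relay on a compact set}
We first express the sign of $W$ as a majority vote of affine functions, cf.\ \cite{AK}.

\begin{lem}\label{lem:vote}
For disjoint compact sets $K_+,K_-\subset\R^r$ there are affine functions $\ell_1,\dots,\ell_N$ such that, at each $\xi\in K_\pm$, more than $N/2$ of them satisfy $\pm\ell_i(\xi)\ge2$.
\end{lem}
\begin{proof}
By the Stone--Weierstrass theorem and scaling, there is a sum $F=\sum_{j=1}^mF_j$ with $F_j=c_j\exp(a_j^\top\xi)$ and $\pm F>m/2$ on $K_\pm$.
Let the integer $L$ bound all $|F_j|$ on $K_+\cup K_-$.
For each $j$ and each integer $i\in[-L,L]$, some affine function, possibly a constant, has the same sign as $F_j-i$ everywhere.
This defines $N=m(2L+1)$ functions.
On $K_+$ at least $\sum_j(L+F_j)>N/2$ of them are positive, and on $K_-$ at least $\sum_j(L-F_j)>N/2$ are negative.
The $(\lfloor N/2\rfloor+1)$th largest of the values $\pm\ell_i$ is thus positive and continuous on $K_\pm$.
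Multiplying all functions by a large constant completes the proof.
\end{proof}

The next lemma is the key step.
An affine function of $\xi$ is approximately an affine combination of samples of $e$.
The relay adds a tiny multiple of this combination to $z$, and then rounds $z$ to a lattice, which records the sign.
It tallies $N$ such votes in $z$ and rounds again, to a much coarser lattice.
This last motion takes almost all of the time and goes in the direction chosen by the majority.

\begin{lem}\label{lem:relay}
Let $K\subset\R^r\setminus\{0\}$ be compact, $\eps\in(0,\frac14]$ and $M,\theta,T_0>0$.
There are $\eta>0$, a power of two $T\le T_0$, and a function $\kappa:\R^3\to\{-1,0,1\}$, $T$-periodic in $t$, with the following property.
If an $(\eps,M)$-triple follows $\kappa$ with tolerance $(\eta,\eta)$ on an interval $J$ with $|J|\le M$, and $\xi\in K$ on $J$, then $\int_J\Lambda_\eps\,dt\le\theta$.
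\end{lem}
\begin{proof}
Enlarge $M$ so that it also bounds $\bar w$ and $|\xi|_\infty$ on $K$.
Let $\vartheta=\theta/(8M)$, and apply Lemma~\ref{lem:vote} to $K_\pm=\{\xi\in K:\mp W(\xi)\ge\vartheta\}$.
Choose a power of two $T\le\min\{T_0,\vartheta,1\}$ so small that $W(\xi(t))$ varies by at most $\vartheta$ within time $T$, and that each $\ell_i$ varies by at most $1$ over a distance $2MT$ in the maximum norm.
Choose an integer $L\ge4/\eps$ and set $Q=(1-2\eps)T/L$.
Choose $\sigma>0$ such that $Q/\sigma$ is an integer and $N(r+1)\sigma\le\eps T/L$, and set $q=\sigma/2$.
The remaining parameters $\mu$, $p$ and $\eta$ are chosen below, in this order.

The period is divided into stages of two kinds, both defined by the square wave $S(s)=-\sgn\sin(2\pi s)$.
We write $z_\mathrm{s}$ and $z_\mathrm{e}$ for the values of $z$ at the start and end of a stage.
In the first and in the last $\eta$ time units of a stage, $z$ changes by at most $2\eta$ each.
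In the rest of the stage, called its interior, $v$ is governed by the formula of that stage alone.

i) Rounding stage:
Given a lattice $c_*+2a\Z$, use $\kappa=S((z-c_*)/(2a))$ for a duration of at least $a/(1-\eps)$.
For every lattice point $c$ and small $\eta$,
\begin{align}\label{eq:round}
z_\mathrm{s}\ge c-a+4\eta\quad\Longrightarrow\quad z_\mathrm{e}\ge c-3\eta .
\end{align}
Indeed, the interior begins with $z\ge c-a+2\eta$, and there $\dot z\ge1-\eps$ whenever $c-a+\eta<z<c-\eta$.
So the interior ends with $z\ge c-\eta$.

ii) Adding stage:
In the local time $s\in[0,\sigma)$, use
\[\kappa=S\big((z-\psi)/p\big),\qquad\psi(s,e)=\frac s\sigma(\alpha e+\beta),\]
with constants satisfying $(|\alpha|M+|\beta|)/\sigma+|\alpha|M\le\frac12$.
Then $|\dot\psi|\le\frac12$ along the signals.
For small $\eta$, in the interior of the stage, $v=1$ whenever $z-\psi$ is within $p/8$ of $p\Z-p/4$, and then $z-\psi$ increases at a rate of at least $\frac14$.
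Thus $z-\psi$ cannot cross a point of $p\Z-p/4$ downwards.
Likewise it cannot cross a point of $p\Z+p/4$ upwards.
It therefore changes by at most $p$ in the interior.
With $t_\mathrm{e}$ the end of the stage and $\eta$ small, we obtain
\begin{align}\label{eq:add}
\big|z_\mathrm{e}-z_\mathrm{s}-\alpha\,e(t_\mathrm{e})-\beta\big|\le2p .
\end{align}

iii) Vote:
The $i$th vote consists of $r$ adding stages and one rounding stage to the lattice $iq+2q\Z$, each of duration $\sigma$.
Let $t_1,\dots,t_r$ be the ends of the adding stages, and let $\pi$ interpolate $e$ at these times.
Then
\[\hat\ell_i:=\ell_i\big(\pi(t_1),\dots,\pi^{(r-1)}(t_1)\big)=\sum_{j=1}^r\big(\alpha_{ij}\,e(t_j)+\beta_{i}\big)\]
with coefficients that depend only on $\ell_i$ and $\sigma$.
Consider a period contained in $J$, and let $\xi_0$ be the value of $\xi$ at its start.
By \eqref{eq:interp} and the choice of $T$,
\begin{align}\label{eq:ell}
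|\hat\ell_i-\ell_i(\xi_0)|\le1 .
\end{align}
The $j$th adding stage uses $(\alpha,\beta)=\mu(\alpha_{ij},\beta_i)$.
Here $\mu>0$ is so small that the condition in ii) holds and $\mu(\max_K|\ell_i|+2)\le q$ for all $i$.
Set $p=\mu/(8r)$, and take $\eta\le\mu/28$ small enough for i) and ii).

Suppose the vote starts with $z\ge c-3\eta$, where $c\in(i-1)q+2q\Z$.
By \eqref{eq:add}, the adding stages lead to $z\ge c+\mu\hat\ell_i-\mu/2+4\eta$.
This is always at least $c-2q+4\eta$, and it is at least $c+4\eta$ if $\hat\ell_i\ge1$.
By \eqref{eq:round} for the lattice points $c\mp q$, the vote ends with
\begin{align}\label{eq:vote}
z\ge c-q-3\eta\ \text{ in any case},\qquad z\ge c+q-3\eta\ \text{ if }\hat\ell_i\ge1 .
\end{align}
These one-sided estimates also cover undecided votes, in which $z$ may stay on a repelling switching surface.

iv) Period:
The period consists of $L$ rounds of duration $T/L$.
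Round $j=1,\dots,L$ performs the votes $1,\dots,N$ and spends the remaining time rounding to the lattice $jQ+2Q\Z$.
This time is at least $(1-\eps)T/L\ge Q/(1-\eps)$, as required in i).
The definition of $\kappa$ is now complete.

Let $\xi_0\in K_+$.
Suppose round $j$ starts with $z\ge c-3\eta$, where $c\in(j-1)Q+2Q\Z\subset2q\Z$.
By \eqref{eq:ell}, more than half of its votes have $\hat\ell_i\ge1$.
Iterating \eqref{eq:vote} gives $z\ge c+q-3\eta\ge c+4\eta$ after the votes.
By \eqref{eq:round}, the round ends with $z\ge c+Q-3\eta$.
At the start of the period choose $c\in2Q\Z$ with $c\le z<c+2Q$.
By induction over the rounds, $z$ increases during the period by at least
\[(L-2)Q-3\eta\ge(1-2\eps)T-2T/L-3\eta\ge(1-3\eps)T,\]
where we used $3\eta\le q\le\eps T/2$.
Hence $\int v\,dt\ge(1-4\eps)T$ over the period.
The mirrored estimates give $\int v\,dt\le-(1-4\eps)T$ for $\xi_0\in K_-$.

v) Loss:
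On the period we have $\Lambda_\eps\le W(\xi_0)v+(1-4\eps)|W(\xi_0)|+2\vartheta$.
Its integral is at most $2\vartheta T$ if $\xi_0\in K_+\cup K_-$, and at most $4\vartheta T$ otherwise.
The complete periods in $J$ thus contribute at most $4\vartheta M$.
The rest of $J$ has measure at most $2T$ and contributes at most $4\bar wT\le4\vartheta M$.
\end{proof}

\subsection{A static relay on all scales}
For exact convergence, the relay has to become finer as $e$ approaches zero.
A trajectory might stay on a fixed boundary between two relays, where neither of them works.
We therefore let the boundaries oscillate.
Given periods $P_j>0$, $j\in\Z$, define
\[\phi_j(t)=j+\dist(t/P_j,\Z),\qquad\lev(t,\lambda)=j\iff\phi_{j-1}(t)\le\lambda<\phi_j(t).\]
Level $j$ implies $j-1\le\lambda<j+\frac12$.
For an absolutely continuous function $\lambda$ on an interval $J$ and widths $\gamma_j\in(0,\frac18]$, the sets
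\[E_j=\{|\lambda-\phi_j|\le\gamma_j\},\qquad I_j=\{\phi_{j-1}+\gamma_{j-1}<\lambda<\phi_j-\gamma_j\}\]
form a partition of $J$.

\begin{lem}\label{lem:sweep}
If $|\dot\lambda|\le1/(2P_j)$ wherever $|\lambda-j|\le1$, then $E_j$ is a union of at most $2|J|/P_j+2$ intervals, each of length at most $4\gamma_jP_j$.
The set $I_j$ has at most one component more than $E_{j-1}$ and $E_j$ have together.
\end{lem}
\begin{proof}
At most $2|J|/P_j+2$ intervals on which $\phi_j$ has constant slope $\pm1/P_j$ cover $J$.
On each of them, whenever $|\lambda-\phi_j|\le\frac12$, the function $\lambda-\phi_j$ moves in a fixed direction with speed at least $1/(2P_j)$.
So it passes through $[-\gamma_j,\gamma_j]$ at most once, within time $4\gamma_jP_j$.
Each component of $I_j$ begins where $J$ begins or where a component of $E_{j-1}$ or $E_j$ ends.
\end{proof}

\begin{prop}\label{prop:scale}
Let $\eps\in(0,\frac14]$ and $M,\theta,\bar e>0$.
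There are $\eta>0$ and $\hat\kappa:\R^3\to\{-1,0,1\}$, $1$-periodic in $t$ for $|e|\le\bar e$, such that the following holds for every $\rho>0$.
If an $(\eps,M)$-triple follows $\hat\kappa$ with tolerance $(\eta\rho,\eta\rho^r)$ on an interval $J$ satisfying
\begin{align}\label{eq:window}
|J|\le\rho,\qquad\rho/2\le V(\xi(t))\le2\rho\quad\text{for }t\in J,
\end{align}
then $\int_J\Lambda_\eps\,dt\le\theta\rho$.
\end{prop}
\begin{proof}
With $P$ and $\kappa$ chosen below, let $P_j=2^jP$, $\hat\kappa(t,0,z)=0$, and
\[\hat\kappa(t,e,z)=\kappa(2^{-j}t,2^{-jr}e,2^{-j}z),\qquad j=\lev\big(t,\tfrac1r\log_2|e|\big),\quad e\ne0 .\]
Since $\phi_{j+1}(2t)=\phi_j(t)+1$, we have $\hat\kappa(2t,2^re,2z)=\hat\kappa(t,e,z)$.
The scaling
\begin{align}\label{eq:scaling}
(e,z,v)\mapsto\big(a^{-r}e(a\,\cdot),\ a^{-1}z(a\,\cdot),\ v(a\,\cdot)\big)
\end{align}
preserves $(\eps,M)$-triples and divides $|J|$, $V$ and $\int_J\Lambda_\eps\,dt$ by $a$.
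Taking for $a$ a power of two, we may assume $\frac12<\rho\le1$.
Then $|J|\le1$ and $\frac14\le V\le2$, and it suffices to bound the integral by $\theta/2$.
Let $\theta'=\theta/(12\bar w)$.
All choices below are independent of the triple.

i) Small values of $e$:
Let $c_1=\min\{|\xi|_\infty:V(\xi)\ge\frac14\}>0$.
Cover $J$ by $1/l$ intervals of length $l$, where $1/l$ is an integer and $Ml\le c_1/2$.
Let $Z=\{t\in J:|e|\le2^{rj_0}\}$ with an integer $j_0<0$.
If $|Z|>\theta'$, one of these intervals contains $r$ points of $Z$ at mutual distances of at least $\theta'l/r$.
By Lagrange's formula and \eqref{eq:interp}, $|\xi|_\infty\le C2^{rj_0}+c_1/2$ at these points, where $C$ depends only on $r,l,\theta'$.
We fix $j_0$ such that $C2^{rj_0}<c_1/2$.
Then $|Z|\le\theta'$.

ii) Changes of level:
Let $\lambda=\max\{\frac1r\log_2|e|,j_0-2\}$.
There are an integer $j_1>0$ with $\lambda\le j_1-1$ and a uniform bound on $|\dot\lambda|$.
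Choose a power of two $P$ so small that Lemma~\ref{lem:sweep} applies for $j_0-1\le j\le j_1$.
The sets $E_j$ and $I_j$ with $j_0\le j\le j_1$ cover $J\setminus Z$.
They consist of at most $N'$ intervals, where $N'$ does not depend on the widths.
Choose a common width so small that these sets $E_j$ have total measure at most $\theta'$.

iii) Constant level:
Take $\kappa$ from Lemma~\ref{lem:relay} for the set $K=\{2^{-j_1-2}\le V\le2^{1-j_0}\}$, the bound $\max\{M,2^{-j_0}\}$ and the loss $2^{-j_1}\theta/(6N')$.
Let $j_0\le j\le j_1$.
For small $\eta$, all points within tolerance of the triple at a time $t\in I_j$ have level $j$.
For still smaller $\eta$, the scaling \eqref{eq:scaling} with $a=2^j$ turns the triple on each component of $I_j$ into one to which Lemma~\ref{lem:relay} applies.
Each component thus contributes at most $\theta/(6N')$.

Altogether the integral is at most $2\bar w\cdot2\theta'+\theta/6=\theta/2$.
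Finally, $|e|\le\bar e$ involves only levels and boundaries up to some index $\bar\jmath$.
Choosing $P$ and the period $T$ of $\kappa$ at most $2^{-\bar\jmath}$ gives the periodicity.
\end{proof}

\section{Main result}\label{sec:main}
We now apply Proposition~\ref{prop:scale} to system \eqref{eq:sys}.
The information is stored in the measured coordinate $z(x)=\Lie_f^{r-1}h(x)$, and the gain is scheduled on $|x|$.

\subsection{Control design}
Along \eqref{eq:sys} we have
\[\dot z=b\,u+\Lie_f^rh+\Lie_\Delta z,\qquad e^{(r)}=(1+\Delta_3)\,b\,u+\Lie_f^rh+\Delta_1-\yd^{(r)} .\]
Assumption (A2) also yields known bounds for $h_i(t,x)$, $i<r$, on every ball.
To see this, follow the solution with $u=0$ from $(t,x)$.
It moves by at most one unit during a time determined by $f$, $\delta_0$ and the ball.
During that time $y$ and $y^{(r)}=\Lie_f^rh+\Delta_1$ have known bounds.
Hence so has the Taylor polynomial of $y$ of degree $r-1$, and so have its coefficients $h_i(t,x)/i!$.

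The known data therefore determine nondecreasing sequences $D_m\ge1$ and $\bar\delta_m\in[0,1)$, $m\ge0$, with the following properties.
The function $z$ has Lipschitz constant $D_m$ on $|x|\le m+2$.
Whenever $|x|\le m+1$ and $\omega$ is a number with $|b(x)u-\omega|\le1$, we have
\begin{align}\label{eq:bounds}
\begin{gathered}
|\dot z-\omega|\le D_m,\qquad|e^{(r)}-\omega|\le D_m+\bar\delta_m|\omega|,\\
|\dot x|\le D_m(1+|\omega|),\qquad V(\xi)\le D_m,\qquad|e|\le D_m-1 .
\end{gathered}
\end{align}
Define the nondecreasing gains $\Gamma_m$ and the numbers $\eps_m\le\frac15$ by
\begin{align}\label{eq:gain}
\Gamma_m=\frac{5D_m+\bar w}{1-\bar\delta_m},\qquad\eps_m=\frac{D_m}{\Gamma_m}.
\end{align}
Choose nonincreasing powers of two $P_m$ with $2P_mD_m(1+\Gamma_{m+2})\le1$, and let
\[N_m=\frac{8D_m}{P_m}+5,\qquad\gamma_m=\frac{2^{-m-4}}{12\bar wN_m\Gamma_{m+2}},\qquad\theta_m=\frac{2^{-m-4}}{N_m\Gamma_m}.\]
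In this section $\lev$ refers to these periods, with $P_j=P_0$ and $\gamma_j=\gamma_0$ for $j<0$.
Take $\hat\kappa_m$ and $\eta_m$ from Proposition~\ref{prop:scale} for $(\eps,M,\theta,\bar e)=(\eps_m,2\Gamma_m,\theta_m,D_m)$.
Decrease the $\eta_m$ so that they are nonincreasing and
\begin{align}\label{eq:eta}
\eta_m(1+1/P_m)\le\gamma_m .
\end{align}
With $m=\lev(t,|x|)\ge0$, define
\begin{align}\label{eq:Omega}
\Omega(t,x,e)=\Gamma_m\,\hat\kappa_m\big(t,e,z(x)/\Gamma_m\big)
\end{align}
if $|e|\le D_m$, and $\Omega=0$ otherwise.
This function is $1$-periodic in $t$.

It remains to smooth $\Omega$.
On $(\R/\Z)\times\R^n\times(\R\setminus\{0\})$, the radius
\[\varrho(x,e)=\eta_{\lfloor|x|\rfloor+2}\,\frac{\min\{|e|,1\}}{2(2^rc_0+1)}\]
is locally bounded away from zero.
Take a smooth, locally finite partition of unity $(\varphi_i)$ on this set such that the diameter of each support is less than the infimum of $\varrho$ on it.
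Pick a point $p_i$ in each support.
Let $\tilde\Omega=\sum_i\Omega(p_i)\,\varphi_i$ for $e\ne0$, and $\tilde\Omega=\Omega=0$ for $e=0$.
The control law is
\begin{align}\label{eq:u}
u=k(t,x,e)=\frac{\tilde\Omega(t,x,e)}{b(x)} .
\end{align}
It is $1$-periodic in $t$ and smooth for $e\ne0$.
It is locally bounded, since $|\tilde\Omega|\le\Gamma_{m+2}$ for $|x|\le m+1$.
Its construction uses only $f,g,h,\delta_0,\delta_1,\delta_3$ and $Y$.

\subsection{Stability and exact tracking}
We abbreviate $V(t)=V(\xi(t))$.

\begin{thm}\label{thm:main}
Let (A1)--(A4) hold.
For every initial time $t_0$ and initial state, every maximal solution of \eqref{eq:sys}, \eqref{eq:u} exists for all $t\ge t_0$, has bounded state and control, and satisfies
\begin{align}\label{eq:main}
V(t)\le\max\big\{0,\ \tfrac32V(t_0)-(t-t_0)\big\}.
\end{align}
In particular, $y(t)=\yd(t)$ for all $t\ge t_0+\frac32V(t_0)$.
\end{thm}
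\begin{proof}
We show that $V$ decreases up to a small error on every interval of the type \eqref{eq:window}, and then iterate.
For later use, steps i)--iii) allow for an inexact implementation of the feedback.
Given $\rho>0$, put $\hat\rho=\min\{\rho,1\}$ and $\eta(t)=\eta_{\lfloor|x(t)|\rfloor+1}$.
Let $\mathcal B(t)$ be the box of all $(t',x',e')$ with
\[|t'-t|\le\eta(t)\hat\rho,\qquad|x'-x(t)|\le\eta(t)\hat\rho,\qquad|e'-e(t)|\le\eta(t)\hat\rho^{\,r}.\]
The half box is defined with $\eta(t)/2$ in place of $\eta(t)$.

i) Smoothing:
Let $V(t)\le2\rho$, and let $(t',x',e')$ lie in the half box.
Then $\min\{|e'|,1\}\le(2^rc_0+1)\hat\rho^{\,r}$ and $|x'|\ge|x(t)|-1$.
Thus $\varrho(x',e')\le\eta(t)\hat\rho^{\,r}/2$, and $\tilde\Omega(t',x',e')\in\co\Omega(\mathcal B(t))$.
This convex hull is closed, because $\Omega$ takes finitely many values on the box.

ii) Decrease:
Let $J=[t_1,t_2]$ satisfy \eqref{eq:window}.
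Suppose that a measurable signal $\omega$ satisfies, almost everywhere on $J$,
\begin{align}\label{eq:adm}
|b(x)u-\omega|\le1,\qquad\omega(t)\in\co\Omega(\mathcal B(t)).
\end{align}
We claim that
\begin{align}\label{eq:dec}
V(t_2)-V(t_1)\le-(t_2-t_1)+\rho/4 .
\end{align}
Where $|x|\le m+1$, all points of the box have level at most $m+2$.
There $|\omega|\le\Gamma_{m+2}$, and hence $|\dot x|\le1/(2P_m)$.
So Lemma~\ref{lem:sweep} applies to $\lambda=|x|$ with widths $\gamma_m\hat\rho$.
The sets $E_m$ and $I_m$ are empty for $m<0$, and for $m\ge0$ we have $|x|\le m+1$ on them.
If one of them is nonempty, then $|J|\le\rho\le2D_m$ by \eqref{eq:window} and \eqref{eq:bounds}.
Each of them is therefore a union of at most $N_m$ intervals.

On $E_m$, \eqref{eq:Vdot} and \eqref{eq:bounds} give $\dot V+1\le\bar w(\bar w+D_m+2\Gamma_{m+2})\le3\bar w\Gamma_{m+2}$.
Since $|E_m|\le4N_m\gamma_m\rho$, the integral of $\dot V+1$ over $E_m$ is at most $2^{-m-4}\rho$.

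On $I_m$ we have $|x|>m-1$, and thus $\eta(t)\le\eta_m$.
By \eqref{eq:eta} and the monotonicity of $P_m$ and $\gamma_m$, all points of the box have level $m$.
They also satisfy $|e'|\le D_m$.
Let $v=\omega/\Gamma_m$.
By \eqref{eq:bounds}, $(e,z/\Gamma_m,v)$ is an $(\eps_m,2\Gamma_m)$-triple.
As $z/\Gamma_m$ has Lipschitz constant at most one on the box, the triple follows $\hat\kappa_m$ with tolerance $(\eta_m\rho,\eta_m\rho^r)$.
Moreover, \eqref{eq:gain} gives $\bar w+D_m+\bar\delta_m\Gamma_m=(1-4\eps_m)\Gamma_m$, so that
\begin{align}\label{eq:loss}
\dot V+1\le\Gamma_mWv+(\bar w+D_m+\bar\delta_m\Gamma_m)\,|W|=\Gamma_m\Lambda_{\eps_m}.
\end{align}
By Proposition~\ref{prop:scale}, the integral of $\dot V+1$ over $I_m$ is at most $N_m\Gamma_m\theta_m\rho=2^{-m-4}\rho$.
Summing both contributions over $m\ge0$ proves \eqref{eq:dec}.

iii) Iteration:
Let $0\le\rho_*<\rho_0$ and $V(t_0)\le\rho_0$.
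Suppose that \eqref{eq:window} implies \eqref{eq:dec} for all $\rho\in(\rho_*,\rho_0]$.
We claim that
\begin{align}\label{eq:iter}
V(t)\le\max\big\{\tfrac32\rho_*,\ \tfrac32V(t_0)-(t-t_0)\big\}.
\end{align}
Let $V(t_1)=\rho\in(\rho_*,\rho_0]$.
Until $V$ reaches $\rho/2$, estimate \eqref{eq:dec} prevents $V$ from reaching $2\rho$ and the elapsed time from reaching $\rho$.
So it remains applicable until then.
Repeat the argument with $\rho/2,\rho/4,\dots$.
The error terms sum to at most $\rho/2$, and we obtain
\[V(t)\le\tfrac32V(t_1)-(t-t_1)\qquad\text{if }V>\rho_*\text{ on }[t_1,t].\]
Now let $V(t)>\rho_*$.
If $V>\rho_*$ on $[t_0,t]$, take $t_1=t_0$.
Otherwise let $t_1$ decrease to the last time before $t$ at which $V=\rho_*$.
Both cases give \eqref{eq:iter}.

iv) Conclusion:
Along a solution of the closed loop, i) shows that $\omega=b(x)u$ satisfies \eqref{eq:adm} on every interval of the type \eqref{eq:window}, for every $\rho>0$.
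Steps ii) and iii) with $\rho_*=0$ give \eqref{eq:main} on the interval of existence.
Thus $\xi$ is bounded.
By (A4) and (A3), $x$ is bounded, and hence so is $u$.
A maximal solution therefore exists for all $t\ge t_0$.
\end{proof}

The gain \eqref{eq:gain} has the same form as the gain condition of \cite{TWR}: a bound on the terms to be dominated, divided by $1-\bar\delta_m$.
It does not grow as the error decreases.
Only the switching pattern becomes finer.

\subsection{Noise and sampling}
Although information is stored in small displacements of $z$, the feedback does not rely on infinite precision.
Let the applied control be $u(t)=k(s,\hat x,\hat e)$, where $s,\hat x,\hat e$ are measurable functions of $t$ with
\begin{align}\label{eq:noise}
\max\{t_0,t-\nu\}\le s\le t,\qquad|\hat x-x(s)|\le\nu,\qquad|\hat e-e(s)|\le\nu^r .
\end{align}
This includes sample-and-hold implementations with sampling intervals of at most $\nu$.

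\begin{thm}\label{thm:noise}
Let (A1)--(A4) hold.
For each $\Delta$ and $c>0$ there are $C,\nu_0>0$ such that, for $0<\nu\le\nu_0$, every solution under \eqref{eq:noise} with $|x(t_0)|\le c$ is bounded and satisfies
\[V(t)\le\max\big\{C\nu,\ \tfrac32V(t_0)-(t-t_0)\big\}.\]
In particular, $|e^{(i)}(t)|\le c_0(C\nu)^{r-i}$ for $i<r$ and $t\ge t_0+\frac32V(t_0)$.
\end{thm}
\begin{proof}
Let $\nu\le1$ and $\rho_0=D_{\lceil c\rceil}\ge V(t_0)$.
Consider the largest interval starting at $t_0$ on which $V\le2\rho_0$.
There (A3) and (A4) bound $x$.
Hence $\hat x$, $u$, $\dot x$ and $e^{(r)}$ are bounded and $\eta(t)$ is bounded away from zero, all by constants that depend only on $\Delta$ and $c$.
Thus $|\hat x-x(t)|\le C_1\nu$, and $\omega=\tilde\Omega(s,\hat x,\hat e)=b(\hat x)u$ satisfies $|b(x)u-\omega|\le1$ for small $\nu$.

Let $\nu\le\rho\le\rho_0$ and $V(t)\le2\rho$.
Taylor's formula at $t$ gives
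\[|\hat e-e(t)|\le\nu^r+\sum_{i=1}^{r-1}c_0(2\rho)^{r-i}\nu^i+\nu^r\sup|e^{(r)}|\le C_2\,\nu\rho^{r-1}.\]
Since $\hat\rho\ge\rho/\rho_0$, there is a $C_3\ge1$ such that $(s,\hat x,\hat e)$ lies in the half box whenever $\rho>C_3\nu$.
For $C_3\nu<\rho_0$, steps i)--iii) of the preceding proof yield \eqref{eq:iter} with $\rho_*=C_3\nu$.
In particular $V\le\frac32\rho_0$, so the interval considered is the whole interval of existence.
\end{proof}

The exponents are optimal among all controllers driven by $\hat x$ and $\hat e$, including dynamic ones.
For $\nu\le1$, the references $0$ and $Y\nu^r\sin(t/\nu)$ both satisfy (A4).
The measurements $\hat x=x$, $\hat e=y$ are admissible for both, so the same output $y$ results.
For each $i<r$, one of the two errors then has $\limsup_{t\to\infty}|e^{(i)}|\ge Y\nu^{r-i}/2$.

\subsection{Special case: output feedback with one controller state}
After normalising the input, the standard problem of higher-order sliding mode control \cite{Lev05} concerns a plant of which only $e$ is measured and only
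\begin{align}\label{eq:hosm}
|e^{(r)}-u|\le D+\delta\,|u|,\qquad D\ge0,\quad0\le\delta<1,
\end{align}
is known.
Here the controller can supply the coordinate $z$ itself.

\begin{cor}\label{cor:one}
For every $r$ and every $\Gamma>D/(1-\delta)$ there are $a>0$ and $k:\R^3\to\{-\Gamma,0,\Gamma\}$ such that all solutions of \eqref{eq:hosm} with the controller
\[\dot z=u,\qquad u=k(t,e,z)\]
satisfy \eqref{eq:main} with $V(t)=V(a\,\xi(t))$.
The controller state grows at most linearly in time.
For $r\ge2$, no bounded measurable law $u=k(t,e)$ achieves such an estimate.
\end{cor}
\begin{proof}
Multiply $e,u,z,D,\Gamma$ by a constant $a$ so large that $(1-\delta)\Gamma-D>\bar w$.
Define $\eps$ by $4\eps\Gamma=(1-\delta)\Gamma-D-\bar w$.
Let $k=\Gamma\hat\kappa(t,e,z/\Gamma)$, with $\hat\kappa$ from Proposition~\ref{prop:scale} for $M=2\Gamma$, $\theta=1/(4\Gamma)$ and any $\bar e$.
As in \eqref{eq:loss}, $\dot V+1\le\Gamma\Lambda_\eps$.
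Thus \eqref{eq:window} implies \eqref{eq:dec}, and step iii) of the proof of Theorem~\ref{thm:main} gives \eqref{eq:main}.

Suppose that a law $k(t,e)$ achieves the estimate for the plant $e^{(r)}=u$.
Then all solutions starting in the unit ball at time zero vanish at a common time $T$.
Mollify $k$.
By the Arzel\`a--Ascoli theorem, as the mollification radius tends to zero, solutions of the mollified loops converge along subsequences to Krasovskii solutions \cite{Fil}.
So for a small radius, the flow at time $T$ maps the unit ball into the ball of radius $\frac12$.
This contradicts Liouville's theorem, because for $r\ge2$ the vector field has zero divergence.
\end{proof}

\section{Illustrative examples}\label{sec:example}
We add unmatched disturbances to the third-order example of \cite{TWR}:
\[\dot x_1=(1+\alpha_1)x_2+d_1(t),\quad\dot x_2=(1+\alpha_2)x_3+d_2(t),\quad\dot x_3=u+\Phi(x),\]
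with $y=x_1$ and the integrator chain as nominal system.
Let $|\alpha_i|\le\frac12$ and $|p-1|\le\frac14$ for $p=(1+\alpha_1)(1+\alpha_2)$.
Let $\Phi$ and $d_i$ be smooth, with $|\Phi|\le|x|^2$ and $|d_i|,|\dot d_i|,|\ddot d_i|\le1$.
Then
\[y^{(3)}=p\,(u+\Phi)+(1+\alpha_1)\dot d_2+\ddot d_1,\]
and (A1)--(A3) hold with
\[\delta_0=|x|^2+\tfrac12|x|+2,\qquad\delta_1=\tfrac54|x|^2+\tfrac52,\qquad\delta_3=\tfrac14 .\]
By Theorem~\ref{thm:no}, no time-invariant state feedback that stabilises the nominal chain regulates $y$ to zero for this whole class.
It fails already for $\alpha_i=0$, $\Phi=0$ and some small constant $d_i$.
By Theorem~\ref{thm:main}, the periodic feedback \eqref{eq:u} tracks every reference satisfying (A4) exactly, for every plant in the class.
Its unsmoothed form \eqref{eq:Omega} reads only $t$, $e$, $x_3$ and $|x|$.

The second example is not triangular.
Let $n=4$, and let $U$ be the rotation of the $(x_2,x_3)$-plane by an unknown angle.
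Consider
\[\dot x=U^\top AU\,x+Bu,\qquad y=x_1,\]
with nominal drift $Ax$.
Here $\dot x_1$ generally depends on $x_3$, and its coefficient of $x_2$ may vanish or have either sign.
Since $[y,\dot y,\ddot y,y^{(3)}]^\top=Ux$ and $y^{(4)}=u$, assumptions (A1)--(A3) hold with $\delta_0=2|x|$ and $\delta_1=\delta_3=0$.
A single static feedback therefore achieves exact tracking for all angles.

\section{Conclusion}\label{sec:conclusion}
For flat systems of order at least three, a stabilising time-invariant state feedback cannot compensate all small unmatched uncertainties.
Under (A1)--(A4), a time-periodic static feedback compensates them globally and in finite time, and for bounded initial states it has the optimal order of accuracy under small noise and fast sampling.
Exact compensation thus requires neither output derivatives nor a differentiator, and a periodic clock suffices.

The construction is not meant as a practical tuning.
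The number of votes, the switching frequencies and the constant $C$ may be very large, and $\nu_0$ may be very small.
How closely a static feedback can approach the accuracy constants of differentiator-based controllers remains open.

\end{document}
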